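# Maillard Sampling without a Clock: The Exact Memory Complexity of Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory it takes to learn a Bernoulli bandit when everything the learner stores is counted, including its clock. Every learner with subpolynomial regret visits at least $(1-o(1))\sum_a \ln T/h_a$ distinct memory states in $T$ rounds, where $h_a$ is the log-odds gap of arm $a$. A single anytime algorithm, built on the exploration principle of Kullback–Leibler Maillard sampling, attains this bound on every instance with a unique optimal arm. For learners that match the Lai–Robbins regret bound, we find the exact memory requirement on almost every instance. It is strictly larger, and scales with the inverse squared gaps instead of the inverse gaps. Measured in bits, both tasks have space complexity $(1+o(1))\log_2\ln T$, exponentially less than earlier small-space algorithms use.

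## 1 Introduction

In the Bernoulli multi-armed bandit problem, a learner faces $K\ge2$ arms with unknown means $\mu\in(0,1)^K$. In round $t$ it pulls an arm $I_t$ and receives $y_t\sim\mathrm{Bernoulli}(\mu_{I_t})$. Its regret is $\mathrm{Reg}(T)=T\mu_*-\mathbb E\sum_{t\le T}y_t$, where $\mu_*=\max_a\mu_a$. Lai and Robbins [1] found the cost of learning in samples: a suboptimal arm $a$ must be pulled about $\ln T/\mathrm{kl}(\mu_a,\mu_*)$ times, and this many pulls suffice.

The cost in memory is an older question, raised by Robbins [2]. Cover and Hellman [3] solved a long-run version for two arms whose distributions are known up to a swap. For unknown means, the small-space algorithm of Liau et al. [4] has logarithmic regret with $O(\ln(KT))$ bits. We know of no counterpart of the Lai–Robbins theorem for memory, and of no earlier algorithm with logarithmic regret in $o(\ln T)$ bits. Such an algorithm cannot even store the round number.

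Our starting point is Kullback–Leibler Maillard sampling (KL-MS), analyzed by Qin, Jun and Zhang [5]. It draws arms with probabilities
$$p_{t,a}\propto\exp\big(-N_{t-1,a}\,\mathrm{kl}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max})\big).$$
This rule never consults the time. The wait before an arm is retried is exponential in the evidence against it. Their probability transfer argument shows that this is safe, because misleading evidence is exponentially unlikely. The principle needs only one number, the evidence, which is of order $\ln T$. Can a learner keep that number and almost nothing else, and how many states does each unit of evidence require?

**Our contributions.** Let $\Delta_a=\mu_*-\mu_a$. For an instance with a unique optimal arm $*$, put
$$h_a=\ln\frac{\mu_*(1-\mu_a)}{\mu_a(1-\mu_*)}\quad(a\ne *),\qquad h_*=\min_{a\neq *}h_a,$$
$$C_{\rm con}=\sum_{a=1}^K\frac1{h_a},\qquad C_{\rm opt}=\sum_{a\ne *}\frac1{\mathrm{kl}(\mu_a,\mu_*)}+\max_{a\ne *}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_*)}.$$
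We introduce Ladder Maillard Sampling (LMS), in two versions W and C, and prove matching lower bounds.

- Subpolynomial regret takes exactly $(C_{\rm con}+o(1))\ln T$ states (Theorem 3).
- Asymptotically optimal regret takes exactly $(C_{\rm opt}+o(1))\ln T$ states on almost every instance (Theorem 4).
- Minimal memory rules out $O(\ln T)$ regret. With a relative memory slack $\varepsilon$ for each arm, we determine the best regret constant within a factor of two as $\varepsilon\to0$ (Theorem 5).
- The space complexity is $(1+o(1))\log_2\ln T$ bits (Corollary 6).

| Algorithm | States visited | Bits | Regret |
|---|---|---|---|
| KL-MS [5] | $T$ | $O(K\ln T)$ | asymptotically optimal |
| Liau et al. [4] | $T$ | $O(\ln (KT))$ | $O(\ln T)$ |
| LMS-W, $\varepsilon=0$ | $C_{\rm con}\ln T$ | $\log_2\ln T$ | $O(\ln T\ln\ln T)$ |
| LMS-W, $\varepsilon>0$ | $C_{\rm con}\ln T/(1-\varepsilon)$ | $\log_2\ln T$ | $O(\ln T)$ |
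| LMS-C | $C_{\rm opt}\ln T$ | $\log_2\ln T$ | asymptotically optimal |

*Table 1: Guarantees on a fixed instance, with any round counter charged to memory. The memory bounds for LMS omit a factor $1+o(1)$.*

## 2 Preliminaries

Let $N_{T,a}$ count the pulls of arm $a$ in rounds $1,\dots,T$. We write $\mathrm{kl}$ for the binary Kullback–Leibler divergence and set $\mathrm{kl}^+(u,v)=\mathrm{kl}(u,v)\mathbf 1\{u<v\}$. Let $\sigma(z)=1/(1+e^{-z})$, $\mathrm{logit}=\sigma^{-1}$ and $\lambda_a=\mathrm{logit}\,\mu_a$. Then $h_a=\lambda_*-\lambda_a$ for suboptimal $a$, and
$$\tfrac{d}{dz}\mathrm{kl}(u,\sigma(z))=\sigma(z)-u.\tag{1}$$
The symbols $\vee$ and $\wedge$ denote maximum and minimum. In asymptotic notation, $K$, the instance and the algorithm's parameters are fixed.

**Automata.** An automaton has a countable state set $\mathcal S$, an initial state, a map $I:\mathcal S\to[K]$, and transition laws $P(\cdot\mid s,y)$. In state $X_t$ it pulls $I_t=I(X_t)$ and moves to $X_{t+1}\sim P(\cdot\mid X_t,y_t)$. Nothing depends on $t$.

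A randomized choice of arm is covered by appending the drawn arm to the state. Every policy is an automaton, since the state may be the whole history. A *learner* is a sequence of automata, one for each horizon $T$. Our lower bounds thus allow a known horizon, while each of our algorithms is a single automaton.

**Memory.** Let $V_{T,a}=|\{X_t:t\le T,\ I_t=a\}|$ be the number of distinct states from which arm $a$ is pulled. Clearly $V_{T,a}\le N_{T,a}$. We define $\mathrm{Mem}(T)=\sum_a\mathbb E V_{T,a}$. When states are labelled by distinct binary strings, $\mathrm{Bits}(T)$ is the length of the longest label among $X_1,\dots,X_T$.

**Consistency and asymptotic optimality.** For $\alpha\in[0,1)$, a learner is *$\alpha$-consistent* if $\mathrm{Reg}(T)\le T^{\alpha+o(1)}$ on every instance. It is *consistent* if this holds with $\alpha=0$. It is *asymptotically optimal* if $\mathrm{Reg}(T)/\ln T\to\sum_{a:\Delta_a>0}\Delta_a/\mathrm{kl}(\mu_a,\mu_*)$ on every instance.

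**Generic instances.** An instance is *generic* if its optimal arm is unique and $\ln\frac{\mu_*}{\mu_a}\big/\ln\frac{1-\mu_a}{1-\mu_*}$ is irrational for all $a\ne *$. All other instances lie in countably many zero sets of nonzero polynomials, so almost every instance is generic.

## 3 Related Work

**Learning with finite memory.** Random walks as bandit automata go back to Tsetlin [6]. Hellman and Cover [7, 3] found the best long-run error of time-invariant $m$-state automata for two simple hypotheses. That error is exponentially small in $m$, which already suggests the order $\ln T$. A free clock changes the problem: constantly many states then give vanishing average regret in the two-armed setting of Cover [8]. See [9] for a survey.

**Sensitivity of Markov chains.** The bounds of [7], Leighton and Rivest [10], and Owen and Horowitz [11] limit how strongly a finite chain can react to its parameters, in terms of its size. They are the closest precedents for Lemma 7. Our lemma charges only the states that a run visits, which makes an instance-dependent theory possible.

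**Bandits in small space.** Work following [4] has studied how memory trades off against passes [12] and batches [13], and has treated adversarial rewards [14]. These algorithms use at least a word of $\Theta(\ln T)$ bits, and their concern is the dependence on $K$. We fix $K$ and determine the dependence on $T$ and on the means.

**Randomized exploration.** The rule $\exp(-\text{evidence})$ is due to Honda and Takemura [15] and Maillard [16]. Its analysis by probability transfer appears in [17, 5], following an argument for Thompson sampling [18]. LMS uses this rule and the same balance between waiting times and error probabilities. Its level counter also resembles Morris's approximate counter [19]. Doubly logarithmic space has appeared before in stochastic games [20].

## 4 Main Result

**The Ladder Maillard Sampling algorithm.** LMS stores a leader $c$ and a level $r$. At each level it tests the leader on fresh samples, and then forgets those samples. Define
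$$k_r=\lceil\ln(r+2)\rceil,\qquad L_r=k_r^5,\qquad S_r=\sum_{i\le r}(L_i-1),\qquad D_r=e^{S_r/(1-\alpha)},$$
with $S_0=0$ and $D_0=1$. Here $S_r$ is the evidence credited to a leader that has passed $r$ levels. For $\alpha=0$, exploration resumes with the Maillard probability $e^{-S_r}$.

The algorithm uses two tests, each with a threshold $u\in(0,1)$ and a size $n$.

- **Walk$(a,u,n)$.** Start at $z=0$, put $m=u\vee(1-u)$, and pull $a$ repeatedly. A reward $0$ moves $z$ up by one with probability $u/m$. A reward $1$ moves it down by one with probability $(1-u)/m$. If $a$ is the leader, up and down are exchanged. The test passes at $z=n$ and fails at $z=-k_r^3$. It stores only $z$, and does not count pulls.
- **Count$(a,u,n)$.** Pull $a$ exactly $n$ times, and pass if the average reward is at most $u$.

> **Algorithm 1: LMS.** Parameters $\alpha,\varepsilon\in[0,1)$, both zero in version C.
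>
> Set $c=1$ and $r=1$. Repeat the following, with $k=k_r$ and $L=L_r$.
>
> 1. **Pilot.** Pull each arm $a$ exactly $k^4$ times, obtaining $s_a$ ones, and set $\hat\lambda_a=\ln\frac{s_a+1}{k^4-s_a+1}$. Fail if $\hat\lambda_a>\hat\lambda_c+1/k$ for some $a$.
> 2. **Thresholds.** Set $\theta_c=\hat\lambda_c-1/k$, and $\theta_a=\hat\lambda_a+1/k+\varepsilon(\hat\lambda_c-\hat\lambda_a)_+$ for $a\ne c$. Let $u_a=\sigma(\theta_a)$ for all $a$.
> 3. **Tests.** For each $a\neq c$:
>    - *Version W.* Set $n_a=n_a'=\lceil L/((\theta_c-\theta_a)\vee\frac1k)\rceil$ and run Walk$(a,u_a,n_a)$.
>    - *Version C.* Set $n_a=\lceil L/(\mathrm{kl}^+(u_a,u_c)\vee\frac1k)\rceil$ and run Count$(a,u_a,n_a)$. Set $n_a'=\lceil n_a(u_c-u_a)\rceil$ if $\mathrm{kl}^+(u_a,u_c)\ge\frac1k$, and $n_a'=n_a$ otherwise.
>
>    Then run Walk$(c,u_c,n_c)$ with $n_c=\max_{a\ne c}n_a'$.
> 4. **Restart or exploit.** At any failure, move $c$ cyclically to the next arm, set $r=1$, and return to step 1. If nothing fails, erase everything except $(c,r)$ and keep pulling $c$. After each pull, with probability $1/D_r$, increase $r$ by one and return to step 1.

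The state consists of $c$, $r$, the current step, the pilot counts, and the counters of the current test.

### 4.1 Main Theorems

Our lower bound treats samples and states as two ways of paying for the same evidence.

**Theorem 1.** *Consider an $\alpha$-consistent learner and an instance with a unique optimal arm. For every $a\ne *$, $x\in[\mu_a,\mu_*)$ and $\delta>0$, with probability tending to one,*
$$N_{T,a}\,\mathrm{kl}(\mu_a,x)+(V_{T,a}\wedge V_{T,*})\,(\lambda_*-\mathrm{logit}\,x)\ \ge\ (1-\alpha-\delta)\ln T.$$

Letting $x\uparrow\mu_*$ and using $V_{T,a}\le N_{T,a}$ recovers the Lai–Robbins bound. Taking $x=\mu_a$ gives a bound on memory alone.

**Theorem 2.** *(i) LMS-W has $\mathrm{Reg}(T)=O(T^\alpha+\ln T\ln\ln T)$ on every instance. If the optimal arm is unique, then for every arm $a$,*
$$\limsup_{T\to\infty}\frac{\mathbb EV_{T,a}}{\ln T}\le\frac{1-\alpha}{(1-\varepsilon)h_a}.$$
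*If $\alpha=0$, $\varepsilon>0$ and $a$ is suboptimal, then with $x_a=\sigma(\lambda_a+\varepsilon h_a)$,*
$$\limsup_{T\to\infty}\frac{\mathbb EN_{T,a}}{\ln T}\le\overline\kappa_a(\varepsilon):=\frac{x_a\vee(1-x_a)}{(1-\varepsilon)h_a(x_a-\mu_a)}.$$

*(ii) LMS-C is asymptotically optimal. If the optimal arm is unique, it has $\mathrm{Mem}(T)\le(C_{\rm opt}+o(1))\ln T$.*

Together these give the exact memory constant.

**Theorem 3 (Memory of consistent learning).** *On every instance with a unique optimal arm, every $\alpha$-consistent learner satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Mem}(T)}{\ln T}\ge(1-\alpha)\,C_{\rm con}.$$
*LMS-W with $\varepsilon=0$ is $\alpha$-consistent and attains this value as a limit on all such instances.*

Version C is also optimal within its class.

**Theorem 4 (Memory of asymptotically optimal learning).** *On every generic instance, every asymptotically optimal learner satisfies*
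$$\liminf_{T\to\infty}\frac{\mathrm{Mem}(T)}{\ln T}\ge C_{\rm opt}.$$
*LMS-C attains this value as a limit on all generic instances.*

By (1), $\mathrm{kl}(\mu_a,\mu_*)<\Delta_ah_a$, so $C_{\rm opt}>C_{\rm con}$. If $\mu_*$ is fixed and the gaps shrink, $C_{\rm con}$ has order $\sum_{a\ne *}1/\Delta_a$, whereas $C_{\rm opt}$ has order $\sum_{a\ne *}1/\Delta_a^2$.

**Theorem 5 (Regret near minimal memory).** *Let $\varepsilon\in(0,\frac12)$. Suppose a consistent learner has $\limsup\mathbb EV_{T,a}/\ln T\le1/((1-\varepsilon)h_a)$ for an arm $a\neq *$ of an instance with a unique optimal arm. Then*
$$\liminf_{T\to\infty}\frac{\mathbb EN_{T,a}}{\ln T}\ge\underline\kappa_a(\varepsilon):=\frac{\varepsilon}{(1-\varepsilon)\,\mathrm{kl}(\mu_a,\sigma(\lambda_a+2\varepsilon h_a))}.$$
*As $\varepsilon\to0$,*
$$\underline\kappa_a(\varepsilon)\sim\frac1{2\varepsilon\mu_a(1-\mu_a)h_a^2},\qquad\frac{\overline\kappa_a(\varepsilon)}{\underline\kappa_a(\varepsilon)}\to2\big(\mu_a\vee(1-\mu_a)\big)\in[1,2).$$
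*In particular, a consistent learner with $\mathrm{Mem}(T)/\ln T\to C_{\rm con}$ has $\mathrm{Reg}(T)/\ln T\to\infty$.*

**Corollary 6 (Space in bits).** *Fix an instance with a unique optimal arm. With probability tending to one, every consistent learner has $\mathrm{Bits}(T)\ge\log_2\ln T-O(1)$, and both versions of LMS have $\mathrm{Bits}(T)\le\log_2\ln T+O(\ln\ln\ln T)$. The labelling for LMS does not depend on the instance.*

## 5 Proof Sketch of the Main Theorems

Complete proofs are in the appendices. For the lower bounds, we stop the automaton at an independent geometric time $\tau$, with $\mathbb P(\tau=t)=q(1-q)^{t-1}$. This keeps the process time-invariant. An ordinary change of measure pays for every pull. The following one pays for each state only once.

**Lemma 7 (Probability transfer across instances).** *For every automaton, $q\in(0,1)$, $B\subseteq\mathcal S$, and instances $\mu,\mu'$ with log-odds $\lambda,\lambda'$,*
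$$\mathbb P_{\mu'}(X_\tau\in B)\ \ge\ \mathbb E_\mu\Big[\mathbf 1\{X_\tau\in B\}\exp\Big(-\sum_a|\lambda_a-\lambda'_a|\,V_{\tau,a}\Big)\Big].$$

To prove Theorem 1, we move $\mu_a$ to $x$ by an ordinary change of measure. We close the remaining gap with Lemma 7, either by raising arm $a$ or by lowering arm $*$.

Theorem 4 needs a second observation. When an automaton returns to a state, it forgets the rewards seen since its previous visit. This loses information unless their log-likelihood ratio is zero, which genericity excludes. An asymptotically optimal learner cannot afford a loss of order $\ln T$. Hence almost every pull of a suboptimal arm must come from a new state (Appendix B).

For Theorem 2, call one execution of steps 1–3 a *trial*. We split the expected cost up to time $T$ into three parts.

- $F1$ comes from trials with an optimal leader. Each high level is tried about once, and these trials give the leading term.
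- $F2$ comes from trials with a suboptimal leader. It is bounded.
- $F3$ comes from exploiting a suboptimal leader. Such a leader passes $r$ levels with probability $O(e^{-S_r-r})$, and for $\alpha=0$ it is then played $e^{S_r}$ times on average. The products are summable, as in the analysis of KL-MS.

**Remark.** The log-odds ratio $h$, and a threshold of the form $1/(\mu(1-\mu)h^2)$, occur in [5] as devices of the proof. Theorems 3 and 5 show that both quantities are intrinsic to learning with little memory.

## 6 Conclusion

We have found the exact leading term of the memory needed for consistent learning in Bernoulli bandits, and for asymptotically optimal learning on generic instances. Both are attained by a form of Maillard sampling that retains only a leader and a level between trials.

The results are asymptotic, and our lower-order terms may be large. The exact constants concern visited states. Naming those states without knowledge of the instance costs the extra bits in Corollary 6. The full trade-off curve between the two endpoints remains open, as do non-generic instances in Theorem 4 and the constants for non-binary rewards.

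## A Proofs of Theorem 3, Theorem 5 and Corollary 6

The left side of Theorem 1 is nonnegative. Taking expectations and letting $\delta\downarrow0$ gives, for $b\in\{a,*\}$,
$$\mathrm{kl}(\mu_a,x)\,\mathbb EN_{T,a}+(\lambda_*-\mathrm{logit}\,x)\,\mathbb EV_{T,b}\ge(1-\alpha-o(1))\ln T.\tag{2}$$

*Proof of Theorem 3.* Apply (2) with $x=\mu_a$ and $b=a$ for each $a\ne *$. Apply it once more with $x=\mu_a$ and $b=*$, where $a$ is a second-best arm. Summing the resulting bounds proves the lower bound. Theorem 2(i) matches it. ∎

*Proof of Theorem 5.* In (2), take $b=a$ and $\mathrm{logit}\,x=\lambda_a+2\varepsilon h_a$. The second term is at most $(\frac{1-2\varepsilon}{1-\varepsilon}+o(1))\ln T$, which yields $\underline\kappa_a(\varepsilon)$.

Put $v=\mu_a(1-\mu_a)$. As $z\to0$ we have $\sigma(\lambda_a+z)-\mu_a\sim vz$, and (1) gives $\mathrm{kl}(\mu_a,\sigma(\lambda_a+z))\sim vz^2/2$. Both limits follow.

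Finally, suppose $\mathrm{Mem}(T)/\ln T\to C_{\rm con}$. The armwise lower bounds then force $\mathbb EV_{T,a}/\ln T\to1/h_a$. The hypothesis therefore holds for every $\varepsilon$, and $\underline\kappa_a(\varepsilon)\to\infty$ as $\varepsilon\to0$. ∎

*Proof of Corollary 6.* Fewer than $2^{j+1}$ strings have length at most $j$, so Theorem 1 with $x=\mu_a$ gives the lower bound.

A level-$r$ state of LMS consists of $r$ and $O(K)$ integers of magnitude $O(K+k_r^6)$. Write these integers in a prefix-free code, followed by $r$ in binary. This takes $\log_2r+O(\ln k_r)$ bits.

Let $R=\min\{r:D_r\ge T\}$, so $R=O(\ln T)$. Level $R+2$ is reached by time $T$ with probability at most $T/D_{R+1}\le e^{1-L_{R+1}}\to0$. Since $k_{R+1}=O(\ln\ln T)$, the upper bound follows. ∎

## B Proof of Theorem 4

### B.1 Information lost in loops

Fix an arm $a$, and let $\mu'$ be $\mu$ with the mean of arm $a$ replaced by $x\in(0,1)$. Consider the trajectory $\omega=(X_1,y_1,\dots,y_{\tau-1},X_\tau)$, and let $N=N_{\tau-1,a}$. For any piece of a trajectory, let $\Lambda(\cdot)$ be the log-likelihood ratio of its rewards, under $\mu$ against $\mu'$.

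We use the standard loop-erasure decomposition [21]. Set $\gamma_1=X_1$. Let $\gamma_{i+1}$ be the state following the last visit to $\gamma_i$, and stop when that last visit is at time $\tau$. The *skeleton* $\Gamma$ consists of these distinct states and the rewards on the steps joining them.

Let $\mathcal E_i$ be the set of paths from $\gamma_i$ to itself, with their rewards, that have at least one step and whose interior avoids $\gamma_1,\dots,\gamma_i$. Trajectories correspond bijectively to skeletons equipped, for each $i$, with a finite sequence of elements of $\mathcal E_i$. We call these elements the *excursions* of $\omega$.

**Lemma 8.** *Let $\phi(z)=z-1+e^{-z}\ge0$. Then*
$$\mathrm{kl}(\mu_a,x)\,\mathbb E_\mu N\ \ge\ \mathrm{KL}(\mathbb P^\Gamma_\mu,\mathbb P^\Gamma_{\mu'})+\mathbb E_\mu\sum_{e}\phi(\Lambda(e)),$$
*where $\mathbb P^\Gamma$ is the law of the skeleton and $e$ ranges over the excursions of $\omega$, with multiplicity.*

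*Proof.* Give a step $(s,y,s')$ the weight $(1-q)\,\mathbb P_\mu(y\mid I(s))\,P(s'\mid s,y)$. Let $w$ be the product of these weights along a path, so $\mathbb P_\mu(\omega)=q\,w(\omega)$. Under $\mu'$ the weights are $we^{-\Lambda}$. Define
$$\rho_i=\sum_{e\in\mathcal E_i}w(e),\qquad\rho_i'=\sum_{e\in\mathcal E_i}w(e)e^{-\Lambda(e)}.$$
Both are at most $1-q$. Summing over the excursions gives $\mathbb P_\mu(\Gamma)=q\,w(\Gamma)\prod_i(1-\rho_i)^{-1}$, and similarly under $\mu'$.

Given $\Gamma$, the expected number of copies of $e\in\mathcal E_i$ under $\mu$ is $w(e)/(1-\rho_i)$. Using $\ln z\le z-1$,
$$
\begin{aligned}
\ln\frac{\mathbb P_\mu(\Gamma)}{\mathbb P_{\mu'}(\Gamma)}
&=\Lambda(\Gamma)+\sum_i\ln\frac{1-\rho_i'}{1-\rho_i}
\le\Lambda(\Gamma)+\sum_i\frac{\rho_i-\rho_i'}{1-\rho_i}\\
&=\Lambda(\Gamma)+\mathbb E_\mu\Big[\sum_e\big(1-e^{-\Lambda(e)}\big)\,\Big|\,\Gamma\Big]
=\mathbb E_\mu\Big[\Lambda(\omega)-\sum_e\phi(\Lambda(e))\,\Big|\,\Gamma\Big].
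\end{aligned}
$$
Now take expectations. Since $|\Lambda(\omega)|=O(\tau)$, Wald's identity gives $\mathbb E_\mu\Lambda(\omega)=\mathrm{kl}(\mu_a,x)\mathbb E_\mu N$. ∎

### B.2 Completing the proof

The upper bound is Theorem 2(ii). For the lower bound, fix $a\ne *$ and put $J=\mathrm{kl}(\mu_a,\mu_*)$. Asymptotic optimality, together with the Lai–Robbins lower bound for each arm, gives $\mathbb EN_{T,a}/\ln T\to1/J$.

**States of the optimal arm.** By (2) with $b=*$,
$$\liminf_{T\to\infty}\frac{\mathbb EV_{T,*}}{\ln T}\ge\frac{J-\mathrm{kl}(\mu_a,x)}{J\,(\lambda_*-\mathrm{logit}\,x)}.$$
By (1), the right side tends to $\Delta_a/J$ as $x\uparrow\mu_*$. Maximizing over $a$ gives the last term of $C_{\rm opt}$.

**States of arm $a$.** Now take $x>\mu_*$ and $q=2\ln T/T$. Arm $*$ is suboptimal under $\mu'$. Lemma 11 gives
$$\mathbb P_\mu(I_\tau=*)\to1,\qquad\mathbb P_{\mu'}(I_\tau=*)\le T^{-1+o(1)},\qquad\mathbb E_\mu N\le(1/J+o(1))\ln T.$$
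The skeleton determines $I_\tau$. As in [22], data processing and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ imply $\mathrm{KL}(\mathbb P_\mu^\Gamma,\mathbb P_{\mu'}^\Gamma)\ge(1-o(1))\ln T$. Lemma 8 then yields, with expectations under $\mu$,
$$\frac{\mathbb EN}{\ln T}\ge\frac{1-o(1)}{\mathrm{kl}(\mu_a,x)},\qquad\frac{\mathbb E\sum_e\phi(\Lambda(e))}{\ln T}\le\frac{\mathrm{kl}(\mu_a,x)}J-1+o(1).\tag{3}$$

Consider an excursion with $n(e)\ge1$ pulls of arm $a$, of which a fraction $f$ return one. Then
$$\frac{\Lambda(e)}{n(e)}=-f\ln\frac x{\mu_a}+(1-f)\ln\frac{1-\mu_a}{1-x}.$$
This expression is continuous, decreases in $f$, and equals $J$ at $(f,x)=(\mu_a,\mu_*)$. Fix a small $\zeta>0$ such that it is at least $J/2$ whenever $f\le\mu_a+\zeta$ and $\mu_*<x\le\mu_*+\zeta$. Fix also an integer $\ell\ge4/J$. There are three cases.

*Case 1: $n(e)\le\ell$.* There are finitely many possible pairs $(n(e),f)$. By genericity, none has $\Lambda(e)=0$ at $x=\mu_*$. Hence there is $\beta_\ell\in(0,J/4]$ with $\phi(\Lambda(e))\ge\beta_\ell n(e)$ for all $x$ sufficiently close to $\mu_*$.

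*Case 2: $n(e)>\ell$ and $f\le\mu_a+\zeta$.* Here $\phi(\Lambda(e))\ge n(e)J/2-1\ge\beta_\ell n(e)$.

*Case 3: $n(e)>\ell$ and $f>\mu_a+\zeta$.* Let $Z_1,Z_2,\dots$ be the i.i.d. reward stream of arm $a$. Each excursion in this case occupies a block $Z_j,\dots,Z_{j+n-1}$ with its own starting index $j\le N$. The event $\{N\ge j\}$ is independent of $(Z_i)_{i\ge j}$. By Hoeffding's inequality, these excursions contain at most $\eta_\ell\,\mathbb EN$ pulls of $a$ in expectation, where $\eta_\ell=\sum_{n>\ell}ne^{-2n\zeta^2}$.

The pulls on the skeleton come from distinct states, so $V_{\tau,a}\ge N-\sum_en(e)$. Therefore
$$\mathbb EV_{\tau,a}\ge(1-\eta_\ell)\,\mathbb EN-\beta_\ell^{-1}\,\mathbb E\sum_e\phi(\Lambda(e)).$$
Lemma 11 also gives $\mathbb EV_{T,a}\ge\mathbb EV_{\tau,a}-1/T$. Take $\ell$ large enough that $\eta_\ell<1$ and insert (3). Let $T\to\infty$, then $x\downarrow\mu_*$, and finally $\ell\to\infty$. This gives $\liminf\mathbb EV_{T,a}/\ln T\ge1/J$. Summing over the arms proves the theorem. ∎

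## C Full Proof of Theorem 1

### C.1 Proof of Lemma 7

We change the reward law one state at a time. For $p:\mathcal S\to(0,1)$, let $\mathbb P_p$ describe the run in which state $s$ receives $\mathrm{Bernoulli}(p(s))$ rewards. Let $\mathcal R=\{X_1,\dots,X_\tau\}$. For a set $U$ of forbidden states, define
$$F(p,U)=\mathbb P_p(X_\tau\in B,\ \mathcal R\cap U=\emptyset).$$
This does not depend on the values of $p$ on $U$.

**One state.** Suppose that $p$ and $p'$ differ only at $s\notin U$, and put $h=|\mathrm{logit}\,p(s)-\mathrm{logit}\,p'(s)|$. We claim that
$$F(p',U)\ge e^{-h}F(p,U)+(1-e^{-h})F(p,U\cup\{s\}).\tag{4}$$
Realize $\tau$ by stopping with probability $q$ in each round. Splitting at the first visit to $s$ gives
$$F(p,U)=F(p,U\cup\{s\})+\pi\,f(p(s)).$$
Here $\pi$ is the probability of reaching $s$ by time $\tau$ without entering $U$. The factor $f(p(s))$ is the probability that a run started at $s$ stops in $B$ without entering $U$. Only $f$ depends on $p(s)$.

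Start a run at $s$ with its first reward forced to equal $y$. Let $A_y$ be the probability that it stops in $B$ before returning to $s$ or entering $U$. Let $C_y\ge q$ be the probability that it stops or enters $U$ before returning to $s$. These numbers do not depend on $p(s)$. Renewal at $s$ gives
$$f(z)=\frac{zA_1+(1-z)A_0}{zC_1+(1-z)C_0}=\frac{e^\theta A_1+A_0}{e^\theta C_1+C_0},\qquad\theta=\mathrm{logit}\,z.$$
If $\theta$ rises by $h$, the numerator does not fall, and the denominator grows by a factor of at most $e^h$. If $\theta$ falls by $h$, the denominator does not grow, and the numerator keeps at least a fraction $e^{-h}$ of its value. Thus $f(p'(s))\ge e^{-h}f(p(s))$, which proves (4).

**All states.** Fix a finite set $\mathcal S_0=\{s_1,\dots,s_m\}$, and put $h(s)=|\lambda_{I(s)}-\lambda'_{I(s)}|$. Let $p_j$ follow $\mu$ on $s_1,\dots,s_j$ and $\mu'$ elsewhere. Let $U_0=\mathcal S\setminus\mathcal S_0$. Form $U_j$ by adding $s_j$ to $U_{j-1}$, independently, with probability $1-e^{-h(s_j)}$.

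By (4), $F(p_{j-1},U_{j-1})\ge\mathbb E[F(p_j,U_j)\mid U_{j-1}]$. Iterating,
$$\mathbb P_{\mu'}(X_\tau\in B)\ge F(p_0,U_0)\ge\mathbb EF(p_m,U_m)=\mathbb E_\mu\Big[\mathbf 1\{X_\tau\in B,\ \mathcal R\subseteq\mathcal S_0\}\prod_{s\in\mathcal R}e^{-h(s)}\Big].$$
The set $\mathcal R$ is almost surely finite. Monotone convergence as $\mathcal S_0\uparrow\mathcal S$ finishes the proof. ∎

### C.2 Proof of Theorem 1

Fix $b\in\{a,*\}$ and put $d=\lambda_*-\mathrm{logit}\,x>0$. By a union bound over $b$, it suffices to show that the event
$$E=\{N_{T,a}\mathrm{kl}(\mu_a,x)+dV_{T,b}<(1-\alpha-\delta)\ln T\}$$
has vanishing probability under $\mu$.

Let $\mu'$ be $\mu$ with the mean of arm $a$ replaced by $x$. Form $\mu''$ from $\mu'$ by shifting the log-odds of arm $b$ by $(1+\delta/4)d$, upward if $b=a$ and downward if $b=*$. Under $\mu''$, arm $*$ is strictly worse than arm $a$.

Take $q=2\ln T/T$. Let $\Lambda_T$ be the log-likelihood ratio of the first $T$ rounds, under $\mu$ against $\mu'$. Lemma 7, followed by an ordinary change of measure, gives
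$$\mathbb P_{\mu''}(I_\tau=*)\ge\mathbb E_\mu\Big[\mathbf 1\{I_\tau=*,\ \tau\le T\}\,e^{-\Lambda_T-(1+\delta/4)dV_{T,b}}\Big].\tag{5}$$

If $x=\mu_a$, then $\Lambda_T=0$. Otherwise $N_{T,a}=O(\ln T)$ on $E$, and $\Lambda_T$ is the sum of the first $N_{T,a}$ terms of an i.i.d. sequence with mean $\mathrm{kl}(\mu_a,x)$. By the strong law, the centered partial sums up to any index $O(\ln T)$ are uniformly $o(\ln T)$, almost surely. In both cases, outside an event of vanishing probability, $E$ implies
$$\Lambda_T\le N_{T,a}\mathrm{kl}(\mu_a,x)+\tfrac\delta4\ln T.$$
Also $dV_{T,b}\le\ln T$ on $E$. The exponential in (5) is therefore at least $T^{-(1-\alpha-\delta/2)}$ there.

By Lemma 11, $\mathbb P_\mu(I_\tau=*,\tau\le T)\to1$, and the left side of (5) is at most $T^{\alpha-1+o(1)}$. Hence $\mathbb P_\mu(E)\le T^{-\delta/2+o(1)}+o(1)\to0$. ∎

## D Full Proof of Theorem 2

In this appendix the optimal arm need not be unique unless we say so. The symbols $C$ and $\xi$ denote positive constants, independent of $r$ and $T$, that may change between lines.

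### D.1 A single trial

All test sizes are at most $k_rL_r=k_r^6$. By Lemma 12, whatever the pilot returns, a level-$r$ trial has expected length at most $Ck_r^{12}$.

**Lemma 9.** *For all large $r$, a suboptimal leader passes a level-$r$ trial with probability at most $e^{-L_r}$.*

*Proof.* Let $c$ be the leader, let $a$ be an optimal arm, and put $g=\lambda_a-\lambda_c>0$. Condition on any pilot that does not fail. Then $\theta_c-\theta_a\ge-3/k$. The tests of $a$ and $c$ use independent samples.

*Version W.* By Lemma 12, both tests pass with probability at most $e^{-G}$, where
$$G=n_a(\lambda_a-\theta_a)_++n_c(\theta_c-\lambda_c)_+\ge n_a(g+\theta_c-\theta_a).$$
Once $g\ge4/k$, this is at least $n_a\big((\theta_c-\theta_a)\vee\frac1k\big)\ge L$.

*Version C.* Put $\psi(z)=\mathrm{kl}^+(u_a,\sigma(z))$. By Chernoff's bound and Lemma 12, both tests pass with probability at most $e^{-G}$, where
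$$G=n_a\psi(\lambda_a)+n_c(\theta_c-\lambda_c)_+.$$
By (1), $\psi'(z)=(\sigma(z)-u_a)_+$. Therefore
$$\psi(\lambda_a)\ge\psi(\lambda_c)\ge\psi(\theta_c)-(u_c-u_a)_+(\theta_c-\lambda_c)_+.$$
If $\psi(\theta_c)\ge1/k$, then $n_c\ge n_a(u_c-u_a)$, and so $G\ge n_a\psi(\theta_c)\ge L$.

Otherwise $n_c\ge n_a=kL$. Take $k\ge12/g$. Either $\theta_c-\lambda_c\ge g/4$, or $\theta_a\le\theta_c+3/k\le\lambda_a-g/2$. Consequently
$$G\ge kL\,\Big(\frac g4\wedge\mathrm{kl}\big(\sigma(\lambda_a-\tfrac g2),\mu_a\big)\Big),$$
which is at least $L$ for large $k$. ∎

Call a pilot *accurate* if $|\hat\lambda_a-\lambda_a|\le1/(2k)$ for all $a$. The logit is locally Lipschitz, and the added pseudo-counts move each empirical mean by at most $k^{-4}$. By Hoeffding's inequality, a pilot is inaccurate with probability at most $Ce^{-\xi k^2}$.

**Lemma 10.** *Let $p_r$ be the smallest probability, over optimal leaders, of never failing after starting level $r$. Then $p_r\ge p_1>0$ and $p_r\to1$.*

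*Proof.* With an optimal leader, an accurate pilot does not fail. It also gives $\lambda_c-\theta_c\ge1/(2k)$, and $\theta_a-\lambda_a\ge1/(2k)$ for $a\ne c$.

By Lemma 12, each walk then fails with probability at most $e^{-k^2/2}$. Each Count test has $u_a-\mu_a\ge\xi/k$ and $n_a\ge\xi k^5$, so by Hoeffding's inequality it fails with probability at most $e^{-\xi k^3}$.

The trial thus fails with probability at most $Ce^{-\xi k_r^2}$. This is summable, since $k_r\ge\ln r$. Every trial also has a positive probability of passing, because the pilot counts can all be equal and every test can pass. The product of the pass probabilities is therefore positive, and its tails tend to one. ∎

### D.2 Bounding the cost in each case

Fix an arm $a$ and give each trial a cost $W$.

- To bound $\mathbb EN_{T,a}$ for suboptimal $a$, let $W$ be the number of pulls of $a$ in the trial. Then $\mathbb EN_{T,a}\le F1+F2+F3$.
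- To bound $\mathbb EV_{T,a}$, let $W$ be one plus the number of distinct states from which the trial pulls $a$. The extra one covers the exploitation state. Then $\mathbb EV_{T,a}\le F1+F2$.

Here $F1$ and $F2$ are the expected total costs of the trials begun by time $T$ with optimal and suboptimal leaders, respectively. The term $F3$ is the expected number of rounds up to $T$ spent exploiting a suboptimal leader.

**F2 and F3.** Each cycle through the leaders contains an optimal one, which never fails with probability at least $p_1$. Each arm is therefore installed as leader at most $1/p_1$ times in expectation.

By Lemma 9, the expected number of times a suboptimal leader passes level $r$ is at most $Ce^{-\sum_{i\le r}L_i}=Ce^{-S_r-r}$. Since $T\wedge D_r\le T^\alpha D_r^{1-\alpha}=T^\alpha e^{S_r}$,
$$F2\le C\sum_re^{-S_{r-1}-r}k_r^{12}=O(1),\qquad F3\le C\sum_re^{-S_r-r}(T\wedge D_r)=O(T^\alpha).$$

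**F1.** Let $w_r\le Ck_r^{12}$ be the largest expected cost of a level-$r$ trial with an optimal leader. Entering level $r\ge2$ requires a transition of probability $1/D_{r-1}$. So level $r$ is entered by time $T$ with probability at most $1\wedge(T/D_{r-1})$. Each level-$r$ trial with an optimal leader is the last such trial with probability at least $p_r$. By the strong Markov property,
$$F1\le\sum_r\Big(1\wedge\frac T{D_{r-1}}\Big)\frac{w_r}{p_r}.$$
Let $R=\min\{r:D_r\ge T\}$, so that $R=O(\ln T)$ and $k_R=O(\ln\ln T)$. Since $D_{r+1}\ge eD_r$, the terms with $r>R+1$ sum to $O(k_R^{12})=o(\ln T)$.

Next, $S_{R-1}<(1-\alpha)\ln T\le S_R$, while $L_r\to\infty$ and $L_{r+2}/S_r\to0$. Hence $\sum_{r\le R+1}L_r=(1-\alpha+o(1))\ln T$. With Lemma 10, we conclude that
$$
\begin{aligned}
w_r\le(w+o(1))L_r&\ \Longrightarrow\ F1\le((1-\alpha)w+o(1))\ln T,\\
w_r=O(k_rL_r)&\ \Longrightarrow\ F1=O(\ln T\ln\ln T).
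\end{aligned}\tag{6}
$$

### D.3 Evaluating the constants

Inaccurate pilots contribute $O(k^{12}e^{-\xi k^2})=o(1)$ to $w_r$. The pilot itself contributes at most $k^4=o(L)$. It remains to evaluate the tests after an accurate pilot. Uniformly over such pilots, for an optimal leader $c$ and a suboptimal arm $a$,
$$\theta_c\to\lambda_*,\qquad\theta_a\to\lambda_a+\varepsilon h_a.$$

*Version W.* We have $n_a\sim L/((1-\varepsilon)h_a)$. If the optimal arm is unique, also $n_c\sim L/((1-\varepsilon)h_*)$. A walk of size $n$ visits at most $n+k^3$ states, so (6) gives the memory bounds.

By Lemma 12, the walk of a suboptimal arm $a$ takes at most $n_a(u_a\vee(1-u_a))/(u_a-\mu_a)$ pulls in expectation. This is always $O(kL)$, since $u_a-\mu_a\ge\xi/k$. For $\varepsilon>0$ it equals $(\overline\kappa_a(\varepsilon)+o(1))L$. Together with (6) and the bounds on $F2$ and $F3$, this proves part (i).

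*Version C.* For suboptimal $a$ we have $n_a\sim L/\mathrm{kl}(\mu_a,\mu_*)$. Therefore
$$\mathbb EV_{T,a}\le\mathbb EN_{T,a}\le\frac{(1+o(1))\ln T}{\mathrm{kl}(\mu_a,\mu_*)}.$$
With the matching lower bound of [1], this is asymptotic optimality. If the optimal arm is unique, then $n_c\sim L\max_{a\ne *}\Delta_a/\mathrm{kl}(\mu_a,\mu_*)$. Applying (6) to the states of the leader's walk completes part (ii). ∎

## E Auxiliary Lemmas

**Lemma 11 (Geometric horizon).** *Let $T\ge2$ and $q=2\ln T/T$. Then $\mathbb P(\tau>T)\le T^{-2}$ and $\mathbb E(\tau-T)_+\le1/T$. For an $\alpha$-consistent learner and any suboptimal arm $j$ of any instance, $\mathbb P(I_\tau=j)\le T^{\alpha-1+o(1)}$.*

*Proof.* We have $\mathbb P(\tau>T)=(1-q)^T\le T^{-2}$ and $\mathbb E(\tau-T)_+=(1-q)^T/q\le1/T$. Since $\mathbb P(\tau=t)\le q$, independence gives $\mathbb P(I_\tau=j)\le q\,\mathbb EN_{T,j}+T^{-2}$. Finally, $\mathbb EN_{T,j}\le\mathrm{Reg}(T)/\Delta_j$. ∎

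**Lemma 12 (Walk test).** *Consider Walk$(a,u,n)$ at level $r$, with $k=k_r$ and $\theta=\mathrm{logit}\,u$. Put $g=\theta-\lambda_a$ if $a$ is not the leader, and $g=\lambda_a-\theta$ if it is.*

1. *The test passes with probability at most $e^{-n(-g)_+}$ and fails with probability at most $e^{-k^3g_+}$.*
2. *Its expected length is at most $(n+k^3)^2/(\mu_a\wedge(1-\mu_a))$.*
3. *If $g>0$, its expected length is at most $n\,(u\vee(1-u))/|u-\mu_a|$.*

*Proof.* Let $p_+$ and $p_-$ be the probabilities that one pull moves $z$ up and down, and let $m=u\vee(1-u)$. Then
$$p_+/p_-=e^g,\qquad|p_+-p_-|=|u-\mu_a|/m,\qquad p_++p_-\ge\mu_a\wedge(1-\mu_a).$$
Part 1 follows by optional stopping for the martingale $e^{-gz}$.

For part 2, measure the position as the distance from an endpoint, chosen so that the drift is nonnegative. Each move increases the squared distance by at least one in expectation. The expected number of moves is therefore at most $(n+k^3)^2$, and each move takes $1/(p_++p_-)$ pulls on average.

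For part 3, Wald's identity shows that the drift times the expected length equals the expected final position, which is at most $n$. ∎
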